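# A SHORT PROOF OF THE $\mathcal O(1/k^2)$ RATE FOR NON-EUCLIDEAN MINIMAX OPTIMISATION USING TANGENT PLANES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strongly-convex–concave problems $\min_x\max_y g(x,y)$ can be solved at an accelerated rate by coupling Nesterov's method in $y$ with best responses in $x$. Routray and Deshpande [9] proved that their version of this scheme, GC-DIAG, has primal-dual gap $\mathcal O(1/k^2)$ in an arbitrary norm. We prove their bound, for the same algorithm and with the same constant, by summing one chain of four inequalities. The comparison point enters through an affine function that the mirror step maximises, so each iteration needs an estimate at only one point. The proof requires no preliminary analysis of Nesterov's method, no Bregman three-point identity and no summation by parts. We also deduce the inexact bound and the $\mathcal O(1/k^4)$ restart rate of [9].

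## 1 Motivation

A Bregman divergence is the height of a convex function $\psi$ above one of its tangent planes. Analyses of mirror methods usually track this height at a comparison point and compute its change with the three-point identity. However, $\psi$ stays fixed during the algorithm and only the plane moves. The change in the plane is an affine function, and the optimality condition of the mirror step is already a statement about that function.

In a minimax problem the function $g(x_{k+1},\cdot)$ being maximised also changes at each iteration. A potential built from it has to be corrected after every step. These corrections disappear if progress is measured by the dual function, which does not change. Our proof combines these two observations.

## 2 Prior work

Thekumparampil et al. [10] introduced the Conceptual Dual Implicit Accelerated Gradient method (C-DIAG) in the Euclidean norm. Routray and Deshpande [9] generalised it to arbitrary norms. These are the only two proofs for this algorithm that we know, and both have two stages. First, a potential in the style of Bansal and Gupta [1] is shown to decrease for a fixed concave function. Second, the potential is transferred from $g(x_{k+1},\cdot)$ to $g(x_k,\cdot)$, and the correction terms are summed by parts.

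The shortest route we can assemble from other work is to adapt Tseng's analysis of accelerated methods [11], treating a tangent plane of $g(x,\cdot)$ as a model of the dual function in the manner of Devolder, Glineur and Nesterov [4]. This is the argument closest to ours. It rests on a three-point lemma for Bregman proximal steps, derived from the identity of Chen and Teboulle [3].

Several ideas below are borrowed. Comparing the gradient step with a convex combination, our inequality (c), is the standard acceleration step of Nesterov [8] and Tseng [11], and is also used in [9]. Recovering a primal solution by weighted averaging appears in [8]. The value of a tangent plane of $\psi$ is, up to sign, the quantity that Nemirovski [7] tracks by means of the Legendre transform. Restarting with a rescaled $\psi$ is used by Juditsky and Nesterov [5] and goes back in spirit to Nemirovski and Yudin [6].

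## 3 Contributions

(1) We give a self-contained proof of the main result of [9], namely its bounds (38)–(39), in Theorem 1. Table 1 lists the steps that are no longer needed.

(2) The same chain gives the rate of Nesterov's method in a general norm and the error bound for inexact steps.

(3) Section 7 derives the restart rate and addresses the two obstacles to implementation recorded in [9, Section 7]. It uses known techniques [4, 5] and is not needed for Theorem 1.

| Step | Proof in [9] | Route through [4, 11] | This proof |
|---|---|---|---|
| Potential lemma for a fixed function | yes | no | no |
| Collecting and cancelling inner products | yes | no | no |
| Change of potential and summation by parts | yes | no | no |
| Three-point identity and the resulting proximal inequality | yes | yes | no |

Table 1: Intermediate steps in proofs of the gap bound

All three arguments start from the same elementary convexity and optimality conditions. The saving is in the intermediate statements and algebra, not in the number of active hypotheses counted by Berg Thomsen et al. [2]. Relative to the route through [4, 11], the saving is the last row of the table.

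## 4 Problem Formulation

Let $\mathcal X,\mathcal Y$ be convex subsets of a space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The problem is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} g(x,y).$$

The assumptions of [9] are the following.

**(A1)** $g$ is $L$-smooth for some $L>0$ (Definition 1).

**(A2)** Each $g(x,\cdot)$ is concave and each $g(\cdot,y)$ is $\sigma$-strongly convex.

**(A3)** $\mathcal Y$ is compact, with diameter $D_{\mathcal Y}$.

**(A4)** $\Omega=\max_{y\in\mathcal Y}D_\psi(y\|y_0)$ is finite, where $y_0$ is the starting point (see Definition 2).

## 5 Preliminaries

**Definition 1.** *We call $g$ $L$-smooth if each of $\nabla_xg$ and $\nabla_yg$ changes by at most $L(\|x-x'\|+\|y-y'\|)$ in dual norm between $(x,y)$ and $(x',y')$.*

Integrating $\nabla_y g(x,\cdot)$ along the segment from $w$ to $y$ gives

$$g(x,y)\ \ge\ g(x,w)+\langle\nabla_yg(x,w),y-w\rangle-\tfrac L2\|y-w\|^2. \tag{1}$$

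### 5.1 Tangents and Bregman divergences

The *tangent* of a differentiable function $\varphi$ at $u$ is the affine function $\varphi(u)+\langle\nabla\varphi(u),\cdot-u\rangle$. At a maximiser, the derivative along every feasible segment is nonpositive. In other words,

$$\text{if $u$ maximises $\varphi$ over $\mathcal Y$, then $u$ maximises the tangent of $\varphi$ at $u$ over $\mathcal Y$.} \tag{2}$$

**Definition 2.** *Let $\psi$ be continuously differentiable and $\mu_\psi$-strongly convex on $\mathcal Y$. The Bregman divergence $D_\psi(\cdot\|z)$ is $\psi$ minus its tangent at $z$.*

Strong convexity says that

$$D_\psi(y\|z)\ \ge\ \tfrac{\mu_\psi}{2}\|y-z\|^2. \tag{3}$$

### 5.2 Convex-concave setting

The primal and dual functions are

$$f(x)=\max_{y\in\mathcal Y}g(x,y),\qquad h(y)=\min_{x\in\mathcal X}g(x,y).$$

The *primal-dual gap* of a pair $(x,y)$ is $f(x)-h(y)$. As in [9], the minimum defining $h$ is taken to be attained.

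## 6 The algorithm and its rate

### 6.1 Generalized Conceptual Dual Implicit Accelerated Gradient Descent

We restate [9, Algorithm 2], writing its updates in $\mathcal Y$ as maximisations.

---

**Algorithm 1** GC-DIAG

**Input:** $\beta\ge L$, $y_0=z_0\in\mathcal Y$, $K\ge1$.

**For** $k=0,\dots,K-1$:

1. Set $\tau_k=\frac2{k+2}$, $\eta_k=\frac{(k+1)\mu_\psi}{2\beta}$ and $w_k=(1-\tau_k)y_k+\tau_kz_k$.

2. Choose $x_{k+1}\in\mathcal X$ and $y_{k+1}\in\mathcal Y$ jointly so that, with $p_k=\nabla_yg(x_{k+1},w_k)$,
$$g(x_{k+1},y_{k+1})=h(y_{k+1}), \tag{4}$$
$$y_{k+1}\in\arg\max_{y\in\mathcal Y}\Big\{\langle p_k,y-w_k\rangle-\tfrac\beta2\|y-w_k\|^2\Big\}. \tag{5}$$

3. Set
$$z_{k+1}=\arg\max_{z\in\mathcal Y}\big\{\eta_k\langle p_k,z\rangle-D_\psi(z\|z_k)\big\}. \tag{6}$$

**Output:** $\bar x_K=\frac2{K(K+1)}\sum_{i=1}^K i\,x_i$ and $y_K$.

---

As in [9], the result concerns any sequence of iterates satisfying these rules.

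**Theorem 1.** *Assume (A1) and (A2), with $\sigma=0$ allowed. Then for every $y\in\mathcal Y$,*

$$g(\bar x_K,y)-h(y_K)\ \le\ \frac{4\beta\,D_\psi(y\|y_0)}{\mu_\psi K(K+1)}. \tag{7}$$

*If (A3) and (A4) also hold, then*

$$f(\bar x_K)-h(y_K)\ \le\ \frac{4\beta\,\Omega}{\mu_\psi K(K+1)}. \tag{8}$$

### Convergence Analysis

*Proof.* Let $T_k$ be the tangent of $\psi$ at $z_k$, and let $\ell_k$ be the tangent of $g(x_{k+1},\cdot)$ at $w_k$. Put $A_k=\frac{\mu_\psi k(k+1)}{4\beta}$, so that

$$A_k=(1-\tau_k)A_{k+1},\qquad \eta_k=\tau_kA_{k+1},\qquad \beta\tau_k^2A_{k+1}=\tfrac{k+1}{k+2}\,\mu_\psi\le\mu_\psi. \tag{9}$$

Let $v=(1-\tau_k)y_k+\tau_kz_{k+1}\in\mathcal Y$. For every $y\in\mathcal Y$,

$$
\begin{aligned}
A_kh(y_k)&+\eta_kg(x_{k+1},y)+T_k(y)-T_{k+1}(y)\\
&\overset{(a)}{\le} A_k\ell_k(y_k)+(\eta_k\ell_k+T_k-T_{k+1})(y)\\
&\overset{(b)}{\le} A_k\ell_k(y_k)+\eta_k\ell_k(z_{k+1})-D_\psi(z_{k+1}\|z_k)\\
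&\overset{(c)}{\le} A_{k+1}\Big(\ell_k(v)-\tfrac\beta2\|v-w_k\|^2\Big)\\
&\overset{(d)}{\le} A_{k+1}h(y_{k+1}).
\end{aligned} \tag{10}
$$

Here (a) holds because $h\le g(x_{k+1},\cdot)\le\ell_k$, by the definition of $h$ and concavity.

For (b), rule (6) says that $z_{k+1}$ maximises $\eta_k\ell_k-D_\psi(\cdot\|z_k)=\eta_k\ell_k+T_k-\psi$. The tangent of this function at $z_{k+1}$ is $\eta_k\ell_k+T_k-T_{k+1}$, so (2) applies.

Inequality (c) follows from (3) and (9), since $\ell_k$ is affine and $v-w_k=\tau_k(z_{k+1}-z_k)$.

For (d), rule (5) lets us replace $v$ by $y_{k+1}$. The bracket is then at most $g(x_{k+1},y_{k+1})=h(y_{k+1})$, by (1), $\beta\ge L$ and (4).

Sum (10) over $k=0,\dots,K-1$. Since $A_0=0$ and $T_K\le\psi$,

$$\sum_{k=0}^{K-1}\eta_kg(x_{k+1},y)-A_Kh(y_K)\ \le\ T_K(y)-T_0(y)\ \le\ D_\psi(y\|y_0).$$

The numbers $\eta_k/A_K$ are the convex weights defining $\bar x_K$, so the sum on the left is at least $A_Kg(\bar x_K,y)$. Dividing by $A_K$ gives (7), and maximising over $y$ gives (8). $\square$

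### 6.2 Nesterov's method and inexact steps

When $g(x,y)=h(y)$ does not depend on $x$, condition (4) is automatic. Algorithm 1 is then Nesterov's accelerated gradient ascent in a general norm, and (7) gives [9, Theorem 1].

**Corollary 1.1.** *Let $h$ be concave and $L$-smooth on a convex set $\mathcal Y$, with maximiser $y^*$. Algorithm 1 with $p_k=\nabla h(w_k)$ satisfies*

$$h(y^*)-h(y_K)\le\frac{4\beta\,D_\psi(y^*\|y_0)}{\mu_\psi K(K+1)}.$$

The next corollary allows errors in the choice of $x_{k+1}$.

**Corollary 1.2.** *Suppose that (4) is replaced by*

$$\ell_k(y_{k+1})-\tfrac\beta2\|y_{k+1}-w_k\|^2\ \le\ h(y_{k+1})+\delta_{k+1}. \tag{11}$$

*Then (7) and (8) hold with $\sum_{k=1}^K\frac{k(k+1)}{K(K+1)}\delta_k$ added to their right-hand sides.*

*Proof.* Condition (4) was used only in (d), which now acquires the term $A_{k+1}\delta_{k+1}$. Sum as before. $\square$

By (1), condition (11) holds whenever $g(x_{k+1},y_{k+1})\le h(y_{k+1})+\delta_{k+1}$. This recovers the outer-loop bound [9, (47)] for the inexact method G-DIAG.

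## 7 Two obstacles to implementation

Routray and Deshpande identify two missing ingredients for an implementable method. The first is a linearly convergent inner solver in a general norm, for which they offer an $\mathcal O(1/k^4)$ substitute. The second is a contraction argument for solving (4) and (5) jointly.

### 7.1 Restarting

Let $h$ be $L$-smooth and $m$-strongly concave on a closed convex set $\mathcal Y\subseteq\mathbb R^d$, with $m>0$ and maximiser $y^*$. As in [9, Section 7.1], let $\psi$ be continuously differentiable and $\mu_\psi$-strongly convex on all of $\mathbb R^d$, and put $\Omega_1=\max_{\|v\|\le1}D_\psi(v\|0)$.

Take $u_0\in\mathcal Y$ and $R_0>0$ with $\|y^*-u_0\|\le R_0$, and set $R_s^2=2^{-s}R_0^2$. At stage $s$, choose $\beta_s\ge L$ and set

$$\psi_s(y)=\psi\Big(\frac{y-u_s}{R_s}\Big),\qquad N_s=\Big\lceil\sqrt{\tfrac{16\beta_s\Omega_1}{\mu_\psi m}}\Big\rceil.$$

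The strong convexity constant of $\psi_s$ is $\mu_\psi/R_s^2$. Obtain $u_{s+1}$ from $u_s$ by $N_s$ iterations of the method in Corollary 1.1, using $\psi_s$, this constant and $\beta_s$.

**Proposition 1.** *For every $s\ge1$,*

$$h(y^*)-h(u_s)\le2^{-(s+1)}mR_0^2,\qquad\|y^*-u_s\|^2\le2^{-s}R_0^2.$$

*Proof.* Suppose $\|y^*-u_s\|\le R_s$, as holds for $s=0$. Then $D_{\psi_s}(y^*\|u_s)=D_\psi\big(\frac{y^*-u_s}{R_s}\big\|0\big)\le\Omega_1$, and

$$\tfrac m2\|y^*-u_{s+1}\|^2\overset{(a)}{\le}h(y^*)-h(u_{s+1})\overset{(b)}{\le}\frac{4\beta_sR_s^2\Omega_1}{\mu_\psi N_s^2}\overset{(c)}{\le}\tfrac m4R_s^2.$$

Here (a) uses strong concavity and the optimality of $y^*$, (b) is Corollary 1.1, and (c) is the choice of $N_s$. Both claims follow by induction. $\square$

Let $M=N_0+\dots+N_{s-1}$ be the total number of iterations. The stage lengths of [9] correspond to $\beta_s=\beta/R_s$, which is admissible when $R_0\le\beta/L$. They give $M=\mathcal O(2^{s/4})$, and hence error $\mathcal O(1/M^4)$.

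The constant choice $\beta_s=\beta$ is admissible for every $R_0$. All stages then have the same length $N$, and the error is at most $\frac12mR_0^2\,2^{-M/N}$. This linear rate implies the rate $\mathcal O(1/M^4)$.

The difference comes from scaling. The smoothness constant in the norm $\|\cdot\|/R$ is $R^2L$, whereas [9, Corollary 1.1] uses $RL$. For this reason we do not reproduce the numerical constants of [9, Proposition 1].

### 7.2 An explicit step

With a larger $\beta$, condition (11) can be met without solving a fixed-point problem. The estimate below is of the inexact-oracle type studied in [4].

**Proposition 2.** *Assume (A1)–(A4) with $\sigma>0$, and let $\beta\ge L+2L^2/\sigma$. In Step 2 of Algorithm 1, first choose $x_{k+1}$ with $g(x_{k+1},w_k)\le h(w_k)+\epsilon$, and then compute $y_{k+1}$ from (5). Then*

$$f(\bar x_K)-h(y_K)\le\frac{4\beta\,\Omega}{\mu_\psi K(K+1)}+\frac{2(K+2)}3\,\epsilon.$$

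*Proof.* Fix $x\in\mathcal X$, and write $t=\|x-x_{k+1}\|$ and $r=\|y_{k+1}-w_k\|$. Strong convexity at the midpoint of $x$ and $x_{k+1}$ gives

$$g(x,w_k)+g(x_{k+1},w_k)-\tfrac\sigma4t^2\ \ge\ 2h(w_k)\ \ge\ 2g(x_{k+1},w_k)-2\epsilon. \tag{12}$$

Therefore

$$
\begin{aligned}
g(x,y_{k+1})&\overset{(a)}{\ge}g(x,w_k)+\langle p_k,y_{k+1}-w_k\rangle-Ltr-\tfrac L2r^2\\
&\overset{(b)}{\ge}\ell_k(y_{k+1})-2\epsilon+\tfrac\sigma4t^2-Ltr-\tfrac L2r^2\\
&\overset{(c)}{\ge}\ell_k(y_{k+1})-2\epsilon-\tfrac\beta2r^2.
\end{aligned}
$$

Here (a) uses (1) and $\|\nabla_yg(x,w_k)-p_k\|_*\le Lt$, (b) uses (12), and (c) uses $\frac\sigma4t^2-Ltr\ge-L^2r^2/\sigma$. Minimising over $x$ gives (11) with $\delta_{k+1}=2\epsilon$. Now apply Corollary 1.2 and $\sum_{k=1}^Kk(k+1)=K(K+1)(K+2)/3$. $\square$

Taking $\epsilon=K^{-3}$ preserves the $\mathcal O(1/K^2)$ gap. When $\mathcal X\subseteq\mathbb R^d$ is closed, $x_{k+1}$ can be computed by applying Proposition 1, with constant $\beta_s$, to $-g(\cdot,w_k)$ from a fixed $x_0\in\mathcal X$. By strong convexity, the distance from $x_0$ to the minimiser is at most

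$$\frac{\|\nabla_xg(x_0,w_k)\|_*}{\sigma}\le\frac{\|\nabla_xg(x_0,y_0)\|_*+LD_{\mathcal Y}}{\sigma},$$

so one radius $R_0$ serves for all $k$. For fixed problem data, the whole method uses $\mathcal O(K\log K)$ gradient evaluations and subproblems of the forms (5) and (6).

## 8 Conclusion

The primal-dual bound for GC-DIAG follows by summing the single chain (10). With tangent planes, the optimality condition of the mirror step can be used as it stands. With the dual function, no correction is needed when $x_k$ changes. Strong convexity in $x$ plays no part in the chain and enters our estimates only when the iterates have to be computed.
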